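# Hub Twisting: Counterexamples and Design Criteria for Predicting Combined Interventions from Paired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-intervention flattening shows that paired pre/post observations need not identify a quotient of the latent causal graph. However, a model and its flattening agree on every union, intersection, and difference of the observed targets. We show that these predictions can fail as well. We consider acyclic models with invertible mechanisms, positive densities, diffeomorphic mixing, labeled regimes, and one fixed replacement law per variable. Variables may be vector-valued. A variable's *code* is the set of regimes that target it, and codes may repeat.

Our first example is a faithful five-variable linear-Gaussian SCM with two analytic decoders. The two models have identical paired laws under two overlapping interventions and different post-intervention laws under their union. More generally, every linear relation among the codes contained in one code yields such a pair, with the same latent SCM. As the dimension grows, the disagreement tends to total variation distance one.

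We then determine how far this failure extends. The paired laws of all combinations are identified, with unknown graph and targets, if and only if the nonempty codes form an antichain. Among models with one vertex per nonempty code and a common causal order, all unions are identified if and only if the codes below each code are linearly independent. In the full class, predicting all unions with $n$ distinct nonempty codes takes $\log_2 n+\frac12\log_2\log_2 n+O(1)$ regimes.

## 1 Introduction

One reason to learn a latent causal model is to predict experiments that have not been run. Suppose the same units are observed before and after an intervention on $S_1$, and likewise for $S_2$. What happens when both interventions are applied together?

Li et al. [11] asserted that paired data identify a quotient graph, built from the Boolean algebra of the targets' non-descendant sets. Kishan [10] refuted this. When only roots are targeted, an SCM with an invertible solution map can be absorbed into the decoder of an edgeless model. He traced the error to a passage from the observed invariances to their intersections and complements, and proposed coordinate-free conclusions as one repair.

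The law of the observations under a combined intervention is a natural candidate for such a conclusion. Flattening does not disturb it. Every Boolean combination of root targets that stays within their union consists of roots, so [10, Theorem 6.1] applies to it too. This leaves open whether the failure of Boolean closure affects only the description of the latent system, or also its observable behavior.

We show that it affects both. For the model class of section 2, we prove the following.

- Two five-variable Gaussian models with the same latent SCM agree on two paired regimes and disagree on every new nonempty combination of them (theorem 3.2).
- Every linear relation among the codes below a single code gives a counterexample (theorem 4.1). If every regime has a vertex targeted by no other regime, as in the code-separated designs of [10], exactly the disjoint unions of targets are predictable (corollary 4.4).
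- All combinations have identified paired laws exactly when the codes form an antichain (theorem 5.2).
- For models with one vertex per nonempty code and a common causal order, the relations in theorem 4.1 are the only obstruction to predicting all unions (theorem 5.3).
- We find the number of regimes needed to predict all paired laws exactly, and the number needed to predict all unions to within two (theorem 6.1).

These are population-level, worst-case results. The counterexamples need one code to be carried by at least two latent coordinates. Section 7 states the remaining restrictions and the case we leave open.

## 2 Setup and the prediction problem

### 2.1 Regular paired models

A *regular model* has a finite DAG on a vertex set $V$ and equations

$$Z_i=f_i(Z_{\mathrm{pa}(i)},E_i),\qquad Z_i,E_i\in\mathbb R^{d_i}.$$

We assume the following.

1. The noises $E_i$ are independent. Their laws $\mu_i$ have continuous positive densities $p_i$.
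2. Each $f_i$ is $C^1$ and is a diffeomorphism of $\mathbb R^{d_i}$ in its noise argument.
3. Each vertex has a continuous positive replacement density $\nu_i$. An intervention on $U\subseteq V$ draws $\widetilde Z_i\sim\nu_i$ for $i\in U$, independently of each other and of $E$. All other vertices keep their mechanisms and noises.
4. The observed pair is $(X,\widetilde X)=(g(Z),g(\widetilde Z))$, where $g$ is a $C^1$ diffeomorphism of $\mathbb R^D$ and $D=\sum_i d_i$.

Write $\Pi^U$ for the law of the pair and $P^U$ for the law of $\widetilde X$. Thus $P^\varnothing$ is the observational law. The positive results do not assume faithfulness, and all our counterexamples are faithful.

### 2.2 Codes and combinations

Fix observed targets $S_1,\dots,S_k$, with $k\ge1$. The *code* of vertex $i$ is

$$c(i)=\{t:i\in S_t\}\subseteq[k].$$

We identify a code with its indicator vector in $\mathbb R^k$. The *code family* $\mathcal C$ is the set of nonempty codes that occur. For $a\subseteq[k]$, put

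$${\downarrow}a=\{c\in\mathcal C:c\subseteq a\}.$$

A *combination* is a subset $\mathcal U\subseteq\mathcal C$, and its target is $U=\{i:c(i)\in\mathcal U\}$. These targets are exactly the sets obtained from $S_1,\dots,S_k$ by unions, intersections, and differences.

Two regular models are *matched* if they have the same paired law in each of the $k$ regimes. Their vertex sets, graphs, targets, and decoders may differ. We mark the second model with primes. Lemma 2.2 shows that matched models have the same code family, so a combination specifies a target in each.

A combination is *predictable* if $P^U=P'^{U'}$ for all matched models with code family $\mathcal C$. It is *pair-predictable* if $\Pi^U=\Pi'^{U'}$ for all such models.

### 2.3 What the paired laws reveal

The next two lemmas extend the noise-coordinate descriptions in [2, 3] to vector-valued variables and repeated codes.

Let $s$ be the solution map, which is a diffeomorphism. Put $h=g\circ s$ and $\mu=\bigotimes_i\mu_i$. With $z=s(e)$, define

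$$r_i(e)=\frac{\nu_i(z_i)\,\lvert\det\partial_{e_i}f_i(z_{\mathrm{pa}(i)},e_i)\rvert}{p_i(e_i)},\qquad r_U=\prod_{i\in U}r_i. \tag{1}$$

Each $r_i$ is continuous and positive. It depends only on $e_i$ and the noises of the ancestors of $i$. A change of variables gives

$$\int r_i\,d\mu_i=1\quad\text{for every value of the other coordinates.} \tag{2}$$

**Lemma 2.1 (Noise coordinates).** *We have $P^U=h_\#(r_U\mu)$. The support of $\Pi^U$ is the image under $h\times h$ of $\{e_{U^c}=\tilde e_{U^c}\}$. Moreover, $\Pi^U$ is determined by $P^\varnothing$, $P^U$, and the $\sigma$-field $\mathcal F_U$ generated by $(h^{-1})_{U^c}$.*

*Proof.* Put $e=h^{-1}(X)$ and $\tilde e=h^{-1}(\widetilde X)$. Noise reuse gives $\tilde e_{U^c}=e_{U^c}$. For fixed $e_{U^c}$, the map $e_U\mapsto s(e)_U$ is a block-triangular diffeomorphism with diagonal blocks $\partial_{e_i}f_i$. It sends $\tilde e_U$ to the replacement vector. Hence, given $e$, the vector $\tilde e_U$ has the positive density $r_U(\cdot,e_{U^c})$ with respect to $\mu_U$.

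This proves the first two claims. It also shows that $e$ and $\tilde e$ are independent given $e_{U^c}$, so

$$\Pi^U(A\times B)=\int P^\varnothing(A\mid\mathcal F_U)\,P^U(B\mid\mathcal F_U)\,dP^\varnothing.\qquad\square$$

For $c\subseteq[k]$, let $e_c$ be the block of noises with code $c$. Let $\mu_c$ be its law and $r_c$ the product of its factors $r_i$. For matched models, put $q=h'^{-1}\circ h$.

**Lemma 2.2 (The transition map).** *Matched models satisfy the following.*

*(a) The blocks $e_c$ and $e'_c$ have equal dimension for every $c\subseteq[k]$.*

*(b) The blocks $q_c$ and $(q^{-1})_c$ depend only on blocks whose codes are contained in $c$.*

*(c) When the blocks with codes strictly contained in $c$ are fixed, $e_c\mapsto q_c(e)$ is a diffeomorphism carrying $\mu_c$ to $\mu'_c$.*

*(d) Put $\lambda_c=(r'_c\circ q)/r_c$. Then $P^U=P'^{U'}$ if and only if $\prod_{c\in\mathcal U}\lambda_c\equiv1$. In particular,*

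$$\sum_{c\in\mathcal C}c\,\log\lambda_c\equiv0\quad\text{in }\mathbb R^k. \tag{3}$$

*Proof.* Equality of supports gives, for every $t$,

$$e_{S_t^c}=\tilde e_{S_t^c}\iff q(e)_{(S'_t)^c}=q(\tilde e)_{(S'_t)^c}. \tag{4}$$

So the derivative of $q$ maps the coordinate subspace of $S_t$ onto that of $S'_t$. Intersecting these subspaces over $t\in K$ gives

$$\sum_{c\supseteq K}\dim e_c=\sum_{c\supseteq K}\dim e'_c\qquad(K\subseteq[k]).$$

Downward induction on $K$ proves (a).

If $b\not\subseteq c$, choose $t\in b\setminus c$. Changing $e_b$ leaves $e_{S_t^c}$ unchanged, so by (4) it leaves $q_c$ unchanged. The same argument applies to $q^{-1}$. This proves (b).

The observational laws agree, so $q_\#\mu=\mu'$. By (b), for every downward closed family $J$ of codes, $q_J$ is a diffeomorphism carrying $\mu_J$ to $\mu'_J$. Apply this to $J=\{b:b\subseteq c\}$ and to $J\setminus\{c\}$. It follows that the fiber map in (c) is a diffeomorphism. Dividing the two change-of-variables identities shows that it carries $\mu_c$ to $\mu'_c$.

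Finally, $dP^U/dP^\varnothing=r_U\circ h^{-1}$ is continuous, and likewise in the second model. This proves the equivalence in (d). Taking $U=S_t$ gives coordinate $t$ of (3). $\square$

Applying (c) block by block has a consequence that we use below. If $J$ is downward closed and $e_J$ is fixed, then $q$ carries the product law of the remaining blocks to the corresponding product law.

Call $\mathcal U$ *linear* if its indicator on $\mathcal C$ is the restriction of a linear functional on $\mathbb R^k$.

**Proposition 2.3 (Baseline guarantees).** *Every linear combination is predictable. Every predictable combination that is upward closed in $\mathcal C$ is pair-predictable.*

*Proof.* For the first claim, apply the linear functional to (3). For the second, the codes outside $\mathcal U$, together with $\varnothing$, are downward closed among the occurring codes. Lemma 2.2(b) then gives $\mathcal F_U=\mathcal F'_{U'}$, and lemma 2.1 applies. $\square$

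The first claim is the product-and-ratio argument of [1].

## 3 A Gaussian counterexample with the latent model held fixed

Lemma 2.2(b) permits a block to move in a way that depends on blocks with smaller codes. We call the moving block the *hub*.

**Lemma 3.1 (Twisting a hub).** *Fix a regular model and $a\in\mathcal C$. Let $\tau$ be a diffeomorphism of noise space that changes only $e_a$, with $\tau_a$ depending only on blocks whose codes are contained in $a$. Suppose that $\tau$ preserves $\mu$ and every function $r_{S_t}$.*

*Keep the latent SCM and the interventions, and replace the decoder by*

$$g'=g\circ s\circ\tau^{-1}\circ s^{-1}.$$

*The two models are matched. For every $U$, we have $P^U=P'^U$ if and only if $r_U\circ\tau=r_U$.*

*Proof.* Here $h'=h\circ\tau^{-1}$, so $P'^U=h_\#((r_U\circ\tau)\mu)$. This proves the last claim, and shows that $P^\varnothing$ and all $P^{S_t}$ are preserved.

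If $t\in a$, then $\tau$ fixes $e_{S_t^c}$. If $t\notin a$, every block that $\tau$ changes or depends on lies outside $S_t$, so $\tau_{S_t^c}$ is a diffeomorphism of $e_{S_t^c}$. In both cases $\mathcal F_{S_t}$ is preserved. Apply lemma 2.1. $\square$

Take independent standard Gaussian noises, the identity decoder, and

$$Z_1=E_1,\quad Z_2=E_2,\quad Z_3=E_3,\quad Z_4=Z_1+E_4,\quad Z_5=Z_2+E_5. \tag{5}$$

Use replacement law $\mathcal N(0,\frac12)$ at vertices $1,2,3$ and $\mathcal N(0,1)$ at vertices $4,5$. The observed targets are

$$S_1=\{1,2,3,4\},\qquad S_2=\{1,2,3,5\}.$$

The graph consists of two disjoint edges and an isolated vertex. The endpoints of each edge are correlated, so the model is faithful.

**Theorem 3.2 (Two paired regimes need not determine their union).** *There is a real-analytic decoder for (5) that gives the same paired laws as the identity decoder under $S_1$ and $S_2$, but a different post-intervention law under each of*

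$$S_1\cup S_2,\quad S_1\cap S_2,\quad S_1\setminus S_2,\quad S_2\setminus S_1,\quad S_1\triangle S_2.$$

*Proof.* Write $\xi=(e_1,e_2,e_3)$, $z_4=e_1+e_4$, and $z_5=e_2+e_5$. Put

$$Q_1=\tfrac12(|\xi|^2+z_4^2),\qquad Q_2=\tfrac12(|\xi|^2+z_5^2).$$

By (1),

$$\rho:=r_{S_1\cap S_2}=2^{3/2}e^{-|\xi|^2/2},\qquad r_{S_1}=2^{3/2}e^{e_4^2/2-Q_1},\qquad r_{S_2}=2^{3/2}e^{e_5^2/2-Q_2}.$$

Hold $e_4$ and $e_5$ fixed, and let $\tau_\alpha$ be the time-$\alpha$ flow of

$$\dot\xi=e^{|\xi|^2/2}\,\nabla_\xi Q_1\times\nabla_\xi Q_2. \tag{6}$$

The vector field is orthogonal to both gradients, so it conserves $Q_1$ and $Q_2$. Since $|\xi|^2\le2Q_1$, trajectories are bounded and exist for all time. Thus $\tau_\alpha$ is an analytic diffeomorphism preserving $r_{S_1}$ and $r_{S_2}$.

A cross product of two gradients has zero divergence. Hence $\operatorname{div}_\xi(e^{-|\xi|^2/2}\dot\xi)=0$, and $\tau_\alpha$ preserves $\mu$. Lemma 3.1 now gives a matched model.

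The gradients are $\xi+(z_4,0,0)$ and $\xi+(0,z_5,0)$, so

$$\xi\cdot\dot\xi=e^{|\xi|^2/2}\,e_3z_4z_5.$$

The field (6) is $O(|e|^2)$ near the origin. For fixed $\alpha$, the flow therefore changes $|\xi|^2$ by

$$2\alpha\,e_3z_4z_5+O(|e|^4)\qquad(e\to0).$$

Thus $\rho\circ\tau_\alpha\ne\rho$ whenever $\alpha\ne0$. The five listed targets have factors

$$\frac{r_{S_1}r_{S_2}}{\rho},\qquad \rho,\qquad \frac{r_{S_1}}{\rho},\qquad \frac{r_{S_2}}{\rho},\qquad \frac{r_{S_1}r_{S_2}}{\rho^2}.$$

None is preserved, and lemma 3.1 completes the proof. $\square$

*Remark 3.3 (Structural repairs do not help).* The two models have the same graph, mechanisms, noise laws, targets, and replacement laws. Disclosing all of these would not resolve the ambiguity. Both targets also have empty non-descendant sets. The example therefore satisfies the lattice and block-separability restrictions in [10, section 8.3].

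## 4 The hub-twisting theorem

The Gaussian example uses the relation $(1,1)=(1,0)+(0,1)$ among three codes contained in the hub's code. Every relation of this kind produces a counterexample.

A *local relation with hub* $a\in\mathcal C$ is a vector $y\in\mathbb R^{\mathcal C}$ that is supported on ${\downarrow}a$ and satisfies $\sum_c y_c\,c=0$. Write $y(\mathcal U)=\sum_{c\in\mathcal U}y_c$. Call $\mathcal C$ *locally independent* if it has no nonzero local relation.

**Theorem 4.1 (Hub twisting).** *Let $y$ be a local relation with hub $a$, possibly zero. There are two matched, faithful, $C^\infty$ regular models with code family $\mathcal C$ and the same latent SCM such that:*

1. *there is one vertex per code, of dimension two at $a$ and dimension one elsewhere;*
2. *$P^U=P'^U$ if and only if $y(\mathcal U)=0$;*
3. *$\Pi^U\ne\Pi'^U$ whenever $a\notin\mathcal U$ and $\mathcal U$ contains a proper subset of $a$.*

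*The hub vertex may be replaced by two scalar vertices with the same code.*

*Proof.* Rescale $y$ so that $|y_c|\le1$. Let all noises be standard Gaussian and let $\varphi$ be the standard normal density. Write $\xi=(\xi_1,\xi_2)$ for the hub noise and $v=\tanh\xi_1$. Use the identity decoder and

$$Z_a=\xi,\qquad Z_c=E_c-y_cv\quad(c\ne a). \tag{7}$$

Faithfulness is checked in appendix A.

Give the hub the replacement density

$$\nu_a(\xi)\propto e^{y_av}\varphi(\xi_1)\varphi(\xi_2).$$

Give every other vertex a smooth positive density $\nu$ such that $\nu(z)=\gamma e^{-z}$ for $z\ge0$, with some constant $\gamma>0$. Since $\nu_a$ is a product, the hub can be split into two scalar vertices.

Choose a smooth function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\tau$ rotate $\xi$ through the angle

$$\pi\prod_{c\in{\downarrow}a\setminus\{a\}}\chi(e_c).$$

This is a smooth diffeomorphism preserving $\mu$. It is the identity outside

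$$\Omega=\{e:e_c\ge1\text{ for all }c\in{\downarrow}a\setminus\{a\}\}.$$

On $\Omega$, each $c\in{\downarrow}a\setminus\{a\}$ has $e_c-y_cv\ge0$, so

$$r_c=\frac{\gamma e^{-e_c}}{\varphi(e_c)}\,e^{y_cv}.$$

Also $r_a\propto e^{y_av}$. For $c\notin{\downarrow}a$, we have $y_c=0$ and $r_c$ does not involve $\xi$. Therefore, on $\Omega$,

$$r_U=e^{y(\mathcal U)v}\times(\text{a positive function not involving }\xi). \tag{8}$$

If $y(\mathcal U)=0$, then $\tau$ preserves $r_U$. Conversely, where all non-hub coordinates equal $2$, the map $\tau$ sends $v$ to $-v$. So it preserves $r_U$ only if $y(\mathcal U)=0$.

For the observed target $S_t$, the exponent in (8) is $\sum_{c\ni t}y_c=0$. Lemma 3.1 gives matched models satisfying conclusions 1 and 2.

For conclusion 3, let $b\in\mathcal U$ be a proper subset of $a$. Take $e$ with $\xi\ne0$ and all other coordinates equal to $2$. Obtain $\tilde e$ by setting coordinate $b$ to $0$. Then $e_{U^c}=\tilde e_{U^c}$, but

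$$\tau(e)_a=-\xi\ne\xi=\tau(\tilde e)_a.$$

By lemma 2.1, the pair $(h(e),h(\tilde e))$ lies in the support of $\Pi^U$ and not in that of $\Pi'^U$. $\square$

**Corollary 4.2 (Maximal disagreement).** *For every $\varepsilon>0$, the vertex dimensions in theorem 4.1 can be increased, keeping the graph, so that*

$$d_{\mathrm{TV}}(P^U,P'^U)>1-\varepsilon\quad\text{whenever }y(\mathcal U)\ne0.$$

*Proof.* Take $N$ independent copies of each model and group the copies of each vertex. The resulting models are regular and matched. They are faithful, since a conditional independence in the product implies the same one in a single copy. Their post-intervention laws are $N$-fold products. For two distinct laws, the law of large numbers shows that the distance between the products tends to one. There are only finitely many combinations. $\square$

Thus a predictor given the exact observed laws has total variation error above $(1-\varepsilon)/2$ for one of the two models.

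**Corollary 4.3 (Necessary conditions).**

*(a) A predictable combination satisfies $y(\mathcal U)=0$ for every local relation $y$.*

*(b) A combination is pair-predictable if and only if it is predictable and upward closed.*

*(c) If every union of observed targets is predictable, then $\mathcal C$ is locally independent.*

*Proof.* Part (a) is conclusion 2 of theorem 4.1. Part (b) follows from conclusion 3 with $y=0$, together with proposition 2.3.

For (c), let $y$ be a local relation. By (a), $\sum_{c:\,c\cap K\ne\varnothing}y_c=0$ for every $K\subseteq[k]$. Subtracting this from the case $K=[k]$ gives $\sum_{c\subseteq b}y_c=0$ for every $b\subseteq[k]$. If $y\ne0$, a minimal member $b$ of its support contradicts this identity. $\square$

**Corollary 4.4 (Complete answers for two families of designs).**

*(a) If $\mathcal C$ has a largest code, the predictable combinations are exactly the linear ones. A single pair of matched models disagrees on all the others.*

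*(b) If $\mathcal C$ contains every singleton $\{t\}$, the predictable combinations are exactly the unions of pairwise disjoint observed targets.*

*Proof.* In (a), every linear relation among the codes is local. Each nonlinear $\mathcal U$ defines a nonzero functional $y\mapsto y(\mathcal U)$ on the space of relations. Choose $y$ outside the finitely many kernels, and apply theorem 4.1 and proposition 2.3.

In (b), let $\mathcal U$ be predictable and put $K=\{t:\{t\}\in\mathcal U\}$. For each $a\in\mathcal C$, the identity $a=\sum_{t\in a}\{t\}$ is a local relation. Hence $\mathbf 1_{\mathcal U}(a)=|a\cap K|$. So the targets $S_t$, $t\in K$, are pairwise disjoint and have union $U$. Conversely, such a union is linear. $\square$

*Remark 4.5 (One repeated code).* Let $\mathcal C$ contain all nonempty subsets of $[k]$. Part (a) gives two matched models with $2^k$ scalar variables, in which only the code $[k]$ is repeated. They disagree on every combination except $\varnothing,S_1,\dots,S_k$. Without the repeated variable, the same design identifies the variables and the graph under the assumptions of [3].

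## 5 Designs that predict every combination

At most $2^k$ combinations are linear, because a subspace of dimension at most $k$ contains at most $2^k$ zero-one vectors. For suitable designs, pairing identifies all $2^{|\mathcal C|}$ combinations.

### 5.1 Unknown graphs

For $a\in\mathcal C$, let

$$\widehat a=\bigcup\{c\in\mathcal C:c\supseteq a\}.$$

**Theorem 5.1 (Prediction without graph recovery).** *If ${\downarrow}\widehat a$ is linearly independent for every $a\in\mathcal C$, then every combination is predictable.*

*Proof.* We show that matched models have $\lambda_c\equiv1$ for all $c\in\mathcal C$. Fix the untargeted block $e_\varnothing$ throughout. Number the targeted vertices of the first model $1,\dots,m$, following a topological order of its graph. We prove the following by downward induction on $j$:

$$\text{every }\lambda_c\text{ depends only on }e_1,\dots,e_j. \tag{9}$$

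For $j=m$ there is nothing to prove. Assume (9) for some $j\ge1$, and put $a=c(j)$.

*Step 1: choose a regime.* Let $b\in\mathcal C$ satisfy $b\not\subseteq\widehat a$. Choose $t\in b\setminus\widehat a$, and put

$$S=S_t,\qquad \mathcal S=\{c\in\mathcal C:t\in c\}.$$

No code in $\mathcal S$ contains $a$. In particular, $j\notin S$.

Write $e=(x,u)$, where $x=e_{S^c}$ and $u=e_S$. Let $x$ and $x^*$ differ only at vertex $j$. By lemma 2.2(b), the part of $q$ outside $S'_t$ does not depend on $u$, and

$$q_{S'_t}(x,u)=q_{S'_t}(x^*,u).$$

By lemma 2.2(c), this common map of $u$ carries $\mu_S$ to $\mu'_{S'_t}$.

*Step 2: mix the two backgrounds.* For $\mathcal A\subseteq\mathcal S$, put $x^{(c)}=x^*$ if $c\in\mathcal A$, and $x^{(c)}=x$ otherwise. Then

$$\int\prod_{c\in\mathcal S}r'_c\big(q(x^{(c)},u)\big)\,d\mu_S(u)=1. \tag{10}$$

To see this, change variables by the common map from step 1. Then integrate the vertices of $S'_t$ in reverse topological order of the second model. By (2), each factor integrates to one, whichever background it uses.

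Now substitute $r'_c\circ q=\lambda_cr_c$ in (10), and integrate the vertices $i\in S$ with $i>j$ in decreasing order. By (9), the functions $\lambda_c$ do not involve these vertices. So their factors $r_i$ disappear, again by (2). The remaining factors have $i<j$ and take the same values at $x$ and $x^*$. We obtain

$$\int\prod_{c\in\mathcal A}L_c\,d\eta=1\qquad\text{for every }\mathcal A\subseteq\mathcal S, \tag{11}$$

where

$$L_c(u)=\frac{\lambda_c(x^*,u)}{\lambda_c(x,u)},\qquad d\eta=\prod_{c\in\mathcal S}\lambda_c(x,u)\prod_{i\in S,\ i<j}r_i(x,u)\,d\mu_S(u).$$

The choice $\mathcal A=\varnothing$ shows that $\eta$ is a probability measure.

*Step 3: force equality.* Coordinate $t$ of (3) gives $\prod_{c\in\mathcal S}L_c=1$. Apply (11) with $\mathcal A=\{b\}$ and with $\mathcal A=\mathcal S\setminus\{b\}$. Then $\int L_b\,d\eta=\int L_b^{-1}d\eta=1$, and so

$$\int\frac{(L_b-1)^2}{L_b}\,d\eta=0.$$

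The measure $\eta$ has positive density and $L_b$ is continuous. Hence $L_b\equiv1$. Thus $\lambda_b$ does not depend on $e_j$ for any $b\not\subseteq\widehat a$.

Subtract (3) at two points that differ only in $e_j$. Only codes in ${\downarrow}\widehat a$ remain, and they are linearly independent. Hence no $\lambda_c$ depends on $e_j$. This proves (9) for $j-1$.

At $j=0$, each $\lambda_c$ is constant for the fixed value of $e_\varnothing$. Both $r_c$ and $r'_c\circ q$ integrate to one over the targeted coordinates. The constant is therefore one. $\square$

**Theorem 5.2 (The antichain criterion).** *Every combination is pair-predictable if and only if no member of $\mathcal C$ properly contains another.*

*Proof.* In an antichain, $\widehat a=a$ and ${\downarrow}\widehat a=\{a\}$. Theorem 5.1 makes every combination predictable. Every combination is also upward closed, so proposition 2.3 applies.

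Conversely, suppose that $b\subsetneq a$ both belong to $\mathcal C$. Then $\{b\}$ is not upward closed. By corollary 4.3(b), it is not pair-predictable. $\square$

The three-variable example of [10] has antichain codes. Its graph is unidentified, yet every matched regular model gives the same paired law for every combination.

### 5.2 A common causal order

Call two matched models *aligned* if each has exactly one vertex for each code in $\mathcal C$, and their graphs have topological orders that induce the same order on $\mathcal C$. Vertex dimensions and untargeted vertices are unrestricted. The models of theorem 4.1 are aligned. Within this class, their obstruction is the only one.

**Theorem 5.3 (The local independence criterion).** *The following are equivalent.*

1. *The family $\mathcal C$ is locally independent.*
2. *Any two aligned models with code family $\mathcal C$ have the same post-intervention law for every combination.*
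3. *Any two such models have the same paired law for every union of observed targets.*

*Proof.* Appendix B proves that 1 implies 2. Unions are upward closed, so 2 implies 3 by the argument of proposition 2.3.

If 1 fails, take a nonzero local relation $y$. The proof of corollary 4.3(c) gives a union $\mathcal U$ with $y(\mathcal U)\ne0$. The models of theorem 4.1 then violate 3. $\square$

## 6 The number of regimes

Separating $n$ vertices by their codes takes $\lceil\log_2n\rceil$ regimes [10, Lemma 7.1 and Theorem 7.2]. Prediction takes more, and the gap is unbounded. Define

$$k^\star(n)=\min\Big\{k\ge1:\binom{k}{\lfloor k/2\rfloor}\ge n\Big\}=\log_2n+\tfrac12\log_2\log_2n+O(1).$$

**Theorem 6.1 (Regime counts).** *Consider designs with $n$ distinct nonempty codes.*

*(a) The fewest regimes for which every combination can be pair-predictable is $k^\star(n)$.*

*(b) The fewest regimes for which every union of targets can be predictable lies between $k^\star(n)-2$ and $k^\star(n)$.*

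*Proof.* Sperner's theorem [15] states that an antichain of subsets of $[k]$ has at most $\binom{k}{\lfloor k/2\rfloor}$ members. The subsets of size $\lceil k/2\rceil$ attain this bound. With theorem 5.2, this proves (a) and the upper bound in (b).

For the lower bound, corollary 4.3(c) shows that $\mathcal C$ is locally independent. The codes below $a$ lie in a space of dimension $|a|$. So at most $|a|-1$ codes are proper subsets of $a$.

We use Lubell's random-chain method [12], partitioning chains as in [4]. Choose a uniformly random maximal chain of subsets of $[k]$, and let $M$ count its members in $\mathcal C$. Then

$$\mathbb EM=\sum_{c\in\mathcal C}\binom{k}{|c|}^{-1}\ge n\binom{k}{\lfloor k/2\rfloor}^{-1}.$$

Condition on $a$ being the largest member of $\mathcal C$ on the chain. The part below $a$ is still uniform. It contains any given nonempty proper subset of $a$ with probability at most $1/|a|$. So the conditional mean of $M$ is at most $1+(|a|-1)/|a|<2$. Therefore

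$$n<2\binom{k}{\lfloor k/2\rfloor}\le\binom{k+2}{\lfloor k/2\rfloor+1},$$

and $k^\star(n)\le k+2$. $\square$

## 7 Boundaries and an open case

### 7.1 Dimension and labels

Predictability quantifies over all regular models with the given codes. The lower bounds do not apply if every code is known to belong to a single scalar variable.

The positive results assume that each pair carries its regime label, although the target is unknown. The counterexamples agree regime by regime, so they remain valid with hidden labels.

### 7.2 Replacement laws

We use the same $\nu_i$ in every regime. This gives a union of overlapping interventions an unambiguous meaning, and it is needed for (3). The positive results make no claim about regime-dependent replacement laws.

### 7.3 Unions without alignment

For arbitrary matched models, predicting all unions requires every ${\downarrow}a$ to be linearly independent. It suffices that every ${\downarrow}\widehat a$ be linearly independent.

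These conditions coincide when each code lies below a unique maximal code, because that maximal code is $\widehat a$. In general, we do not know whether local independence suffices without alignment. Theorems 5.2 and 6.1 do not depend on this question.

## 8 Relation to prior work

The starting point is Kishan [10], whose counterexamples concern the quotient graph of [11]. Ours keep the entire latent SCM fixed and change observable predictions.

Brehmer et al. [2] identify scalar latent models from paired atomic interventions. The closest positive result is that of Cao et al. [3]. For scalar variables with distinct nonzero codes, and under a terminal-response faithfulness condition, they recover the variables and the DAG from $\lceil\log_2(n+1)\rceil$ labeled regimes. They also prove this count optimal for recovery. The factorization (1), triangularity with respect to code inclusion, and removal of sinks all appear in their argument. Theorem 5.1 treats repeated codes, vector-valued variables, and untargeted vertices, where recovery can fail.

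Bravo-Hermsdorff et al. [1] characterize prediction by products and ratios of observed densities through a linear system. Von Kügelgen et al. [16] prove extrapolation to the linear span of the observed perturbations in Gaussian latent shift models. For the designs in corollary 4.4, no method can go beyond that span in the worst case, even with paired data. For antichain designs, theorem 5.2 shows that paired data identify every combination. Other failures to identify joint interventions arise from hidden confounding [9, 14], which our models exclude.

Measure-preserving rotations are a classical source of ambiguity in nonlinear ICA [7]. The scalar assumption in [2] serves to exclude state-dependent maps of this kind. The flow (6) is a weighted Nambu flow [13]. What we need from these maps is that they preserve each observed product of factors while changing an unobserved product. Identity (10) resembles the cut-and-paste property of communication protocols [8]. Separating systems and Sperner families are standard tools for designing experiments on observed variables [5, 6].

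## 9 Conclusion

The failure of Boolean closure found in [10] reaches observable predictions. Two faithful models can share their latent SCM and all observed paired laws, yet disagree almost completely about the union of two interventions.

The obstruction can be read from the codes. A containment between codes prevents identification of some paired law. A linear relation below one code prevents identification of the post-intervention law of some union. In the regular class, antichain designs avoid both failures, and they need only about $\frac12\log_2\log_2n$ more regimes than separating the codes.

## A Faithfulness of the star models

In (7), the graph has an edge $a\to c$ exactly when $c\ne a$ and $y_c\ne0$. All other vertices are isolated.

Two d-connected sets contain a d-connected pair of vertices, so it suffices to check pairs. A d-connected pair is either the hub and one child, or two children. In both cases the conditioning set $K$ excludes the hub.

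Given $Z_K$, the variable $\xi_1$ has a positive density. Hence $\operatorname{Var}(v\mid Z_K)>0$. For distinct children $b,c\notin K$,

$$\operatorname{Cov}(v,Z_c\mid Z_K)=-y_c\operatorname{Var}(v\mid Z_K)\ne0,$$

$$\operatorname{Cov}(Z_b,Z_c\mid Z_K)=y_by_c\operatorname{Var}(v\mid Z_K)\ne0.$$

So every d-connected pair is conditionally dependent. If the hub is split, $\xi_2$ is isolated and the same argument applies with $\xi_1$ as the center. $\square$

## B Local independence suffices for aligned models

The induction passes to quotient spaces, so we allow general vectors in place of codes.

Let $N$ be a finite set with a linear order $<$ and a partial order $\preceq$, which need not be related. Let $\mu$ and $\mu'$ be product probability measures on $\prod_{i\in N}\mathbb R^{d_i}$ with continuous positive densities.

A *kernel system* for $\mu$ consists of continuous positive functions $r_i$ that depend only on $(e_j)_{j\le i}$ and satisfy (2).

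A $C^1$ map $q$ is *triangular* if each $q_i$ depends only on $(e_j)_{j\preceq i}$ and, for fixed $(e_j)_{j\prec i}$, is a diffeomorphism carrying $\mu_i$ to $\mu'_i$. Solving one coordinate at a time shows that such a map is a diffeomorphism carrying $\mu$ to $\mu'$. Inverses and compositions of triangular maps are triangular.

**Lemma B.1.** *Let $(w_i)_{i\in N}$ be nonzero vectors. Suppose that, for every non-minimal element $l$ of $(N,\preceq)$ and every $i\in N$,*

$$(w_j:\ j\preceq l\text{ or }j=i)\quad\text{is linearly independent.} \tag{12}$$

*Let $r$ and $r'$ be kernel systems for $\mu$ and $\mu'$, and let $q$ be triangular. Put $\lambda_i=(r'_i\circ q)/r_i$. If*

$$\sum_{i\in N}w_i\log\lambda_i\equiv0, \tag{13}$$

*then every $\lambda_i$ is identically one.*

*Proof.* Induct on $|N|$. The empty case is trivial. Let $a$ be the last element for $<$. Put $N^-=N\setminus\{a\}$ and write $e=(x,e_a)$. For $i\ne a$, the kernels $r_i$ and $r'_i$ do not involve coordinate $a$.

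For $\omega\in\mathbb R^{d_a}$, let $\beta_\omega(x)$ be the unique solution of $q_a(x,\beta_\omega(x))=\omega$. It is $C^1$ and depends only on $(x_j)_{j\prec a}$. Define

$$q^\omega(x)=q_{N^-}(x,\beta_\omega(x)).$$

This map is triangular on $N^-$. Indeed, $\beta_\omega$ enters component $i$ only if $a\prec i$, and it then depends only on coordinates strictly below $i$. Component $i$ does not depend on $\omega$ unless $a\prec i$.

*Step 1: for $i\ne a$, the function $r'_i\circ q^\omega$ does not depend on $\omega$.* This is immediate if $a$ is maximal for $\preceq$. Otherwise, let $\bar w_i$ be the image of $w_i$ modulo the span of $w_a$. Applying (12) to some $l\succ a$ shows that $\bar w_i\ne0$ for $i\ne a$. Equation (13) gives

$$\sum_{i\in N^-}\bar w_i\log(r'_i\circ q^\omega)=\sum_{i\in N^-}\bar w_i\log r_i\qquad\text{for every }\omega. \tag{14}$$

Fix $\omega$ and $\omega^*$, and put $\zeta=q^{\omega^*}\circ(q^\omega)^{-1}$. This map fixes coordinate $i$ unless $a\prec i$. It is therefore triangular for the smaller order on $N^-$ given by

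$$j\prec' i\iff j\prec i\text{ and }a\prec i.$$

Let $l$ be non-minimal for this order. Then $l\succ a$, and its lower set is its original lower set with $a$ removed. So the vectors $\bar w_i$ satisfy (12) for $\preceq'$. By (14),

$$\sum_{i\in N^-}\bar w_i\log\frac{r'_i\circ\zeta}{r'_i}\equiv0.$$

The induction hypothesis gives $r'_i\circ\zeta=r'_i$, which is the claim.

*Step 2: $\lambda_a\equiv1$.* By step 1, the functions $\lambda_i$ with $i\ne a$ do not depend on $e_a$. Since $w_a\ne0$, equation (13) shows that $\lambda_a$ does not either. Exchanging the two systems shows that $\lambda_a\circ q^{-1}$ does not depend on $e'_a$. Using (2),

$$\int\lambda_a\,d\mu=\int\lambda_ar_a\,d\mu=\int r'_a\,d\mu'=1,$$

$$\int\lambda_a^{-1}\,d\mu=\int(\lambda_a^{-1}\circ q^{-1})\,r'_a\,d\mu'=\int r_a\,d\mu=1.$$

Hence $\int(\lambda_a-1)^2/\lambda_a\,d\mu=0$. Continuity gives $\lambda_a\equiv1$.

*Step 3: remove $a$.* Equation (13) now gives (14) with $w_i$ in place of $\bar w_i$. Condition (12) is inherited by $(N^-,\preceq)$. The induction hypothesis gives $r'_i\circ q^\omega=r_i$ for all $i\ne a$ and all $\omega$. Thus every $\lambda_i$ is one. $\square$

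We now prove that 1 implies 2 in theorem 5.3. Fix $e_\varnothing$, which also fixes $e'_\varnothing$. Take $N=\mathcal C$, with the common causal order as $<$, inclusion as $\preceq$, and $w_c=c$. Lemma 2.2 supplies the triangular map and (13).

Each ${\downarrow}l$ is linearly independent by assumption. A code not contained in $l$ has a nonzero coordinate outside $l$, so it lies outside the span of ${\downarrow}l$. This proves (12). Lemma B.1 gives $\lambda_c\equiv1$ for every $c$, and lemma 2.2(d) completes the proof. $\square$
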